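# How Accurate Is the Permutation Goodness-of-fit Test in Linear Regression Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fit of a linear model can be checked by accumulating its ordered residuals and comparing the result with paths obtained by permuting the residuals and refitting. Blagus, Peterlin and Stare (2019) standardize the residuals in every permutation, a step that does not change the limiting distribution. We ask what this step achieves. For the Cramér–von Mises statistic with a nonrandom ordering, it reduces the size error by at least a factor of order $n$. With $p\le n/2$ coefficients and regular but otherwise unknown errors, the unstandardized test exceeds its nominal level by an amount of exact order $p/n$, while the error of the standardized test is $O(p/n^2)$. For fixed $p$ we find the term of order $n^{-2}$. It is linear in the squared skewness and the excess kurtosis, and the remainder is $O(n^{-3})$. The results cover simple regression and checks of a single covariate. With normal errors they also cover ordering by the original fitted values. Reordering in every permutation, in contrast, need not give a uniformly correct limiting size.

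## 1 Introduction

Consider the linear model
$$Y_i=\beta_0+\beta_1x_{i1}+\dots+\beta_{p-1}x_{i(p-1)}+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with fixed covariates and i.i.d. errors. Given the least-squares residuals $e_i$, a variance estimate $\hat\sigma^2$ and an ordering variable $z_i$, lack of fit shows up as a drift in
$$W_n(t)=\frac1{\sqrt{n\hat\sigma^2}}\sum_{i=1}^ne_iI(z_i\le t).\tag{2}$$
Blagus, Peterlin and Stare (2019), henceforth BPS, test the hypothesis $H_0$ that (1) holds by permuting the residuals, refitting, and recomputing (2), including $\hat\sigma$.

Their simulations show an accurate size with very few observations, even for skewed errors. They also observe that the test rejects too often if $\hat\sigma$ is omitted. Their limit theorem applies equally to both versions, so it explains neither observation. This raises a question: *what is the size error of the test, and how much of it does standardization remove?*

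We answer it for the Cramér–von Mises (CvM) statistic. Permuting the unobserved errors would give an exact test. The residuals differ from the errors by $O(p/n)$ both in scale and in shape. The scale enters the permutation distribution at order one, whereas the shape enters only at order $1/n$. Standardization removes the scale exactly, which leaves $p/n^2$. To prove this we expand the permutation distribution of a quadratic form of unbounded rank, with remainder $O(n^{-3})$.

### 1.1 Existing approaches

Cumulative residual tests were calibrated by simulation in Su and Wei (1991) and Lin et al. (2002), and by the bootstrap in Stute et al. (1998). Permutation of residuals goes back to Freedman and Lane (1983) and ter Braak (1992). Its first-order validity for testing coefficients was studied by Anderson and Robinson (2001), DiCiccio and Romano (2017) and Toulis (2019). We borrow from Anderson and Robinson the comparison with the exact test that permutes the errors. The effect of deflated residual variance on resampling with many parameters was described by Bickel and Freedman (1983).

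Finite-sample guarantees are available for other procedures. Lei and Bickel (2021), Guan (2024) and Wen et al. (2025) construct special permutation tests of coefficients. Peterlin (2026) obtains exact cumulative residual tests by rotating the residuals, which requires normal errors when the errors are independent.

Two higher-order results are closest to ours. Hall (1988) proved that symmetric studentized bootstrap intervals for a smooth function of means have coverage error $O(n^{-2})$. For sign-flipping score tests with $N$ clusters and normal errors, Andreella and Finos (2026) show that standardization improves a positive size error of order $N^{-1}$ to $O(N^{-3/2})$. We know of no corresponding result for residual permutation goodness-of-fit tests. Here the statistic is not asymptotically normal, the errors need not be normal, and $p$ may be proportional to $n$.

Edgeworth expansions for linear permutation statistics were developed by Bickel and van Zwet (1978) and Schneller (1989), among others, and McCullagh (2014) expanded the logarithm of the permanent. Our proof uses the zero-free theorem of Barvinok (2016) and the symmetrization argument of Götze (1979).

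## 2 The goodness-of-fit tests and their size

We introduce the notation, the tests and the assumptions, and then state the results. All proofs are in the Supplementary material.

### 2.1 Notation

Write (1) as $Y=\mathbf x\theta+\epsilon$. Let $P$ be the projection onto the columns of $\mathbf x$, and put
$$M=I-P,\qquad P_0=P-n^{-1}\mathbf 1\mathbf 1^T,\qquad e=MY,\qquad \hat\sigma^2=|e|^2/(n-p).$$
Here $|y|$ is the Euclidean norm, $|y|_\infty$ is the maximum norm, and $m_k(y)=n^{-1}\sum_i y_i^k$. We write $\|\cdot\|_r$ for the $L^r$ norm and $\lambda_k$ for the $k$th largest eigenvalue. The skewness and excess kurtosis of the errors are $\gamma_3$ and $\gamma_4$.

### 2.2 The tests

For a nonrandom ordering, the CvM statistic $T=n^{-1}\sum_lW_n(z_l)^2$ equals $T(Y)$, where
$$T(y)=(n-p)\frac{y^TBy}{y^TMy},\qquad B=MAM,\qquad A_{ij}=\frac{\#\{l:z_l\ge\max(z_i,z_j)\}}{n^2},$$
and $0/0=0$. Theorems 1–3 allow any nonrandom positive semidefinite $A$.

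With independent uniform permutation matrices $\Pi_1,\dots,\Pi_K$, the refitted statistics are $T^k=T(\Pi_ke)$. The test rejects when
$$\frac{1+\#\{k:T^k\ge T\}}{K+1}\le\alpha,\qquad\alpha\in\Big\{\frac1{K+1},\dots,\frac K{K+1}\Big\}.$$
Its null rejection probability is denoted by $\alpha_n$. The unstandardized test uses $\tilde T(y)=y^TBy$ instead, and has null rejection probability $\tilde\alpha_n$.

Let $G\sim N(0,B)$, and let $F$ be the distribution function of $|G|^2$. Let $\psi$ be the distribution function of the beta law with parameters $(1-\alpha)(K+1)$ and $\alpha(K+1)$.

### 2.3 Assumptions

* **(A1)** The errors are i.i.d. from a fixed law with mean zero, a bounded density and finite moments of all orders.
* **(A2)** The design has full rank and contains the intercept, and $2\le p\le n/2$.
* **(A3)** For every $k$ there are positive constants $C_k,c_k,n_k$ such that $n^{-1}\sum_i(nB_{ii})^k\le C_k$, and $\lambda_k(B)\ge c_k$ for $n\ge n_k$.
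* **(A4)** The dimension $p$ is fixed and $\max_iP_{ii}\le C/n$.

Assumption (A1) includes the normal and gamma errors simulated by BPS. Assumption (A4) is used only where stated.

For the CvM statistic without ties, (A4) implies (A3), with constants that do not depend on the ordering. Indeed, $|A_{ij}|\le1/n$ and $\sum_j|M_{ij}|\le C$, so $B_{ii}\le C/n$. Moreover
$$\lambda_k(A)=\Big\{2n\sin\frac{(2k-1)\pi}{4n+2}\Big\}^{-2}\asymp k^{-2},\qquad \lambda_{k+p}(A)\le\lambda_k(B)\le\lambda_k(A).$$
Section S7 shows that (A3) also holds, with arbitrarily high probability, when independent normal covariates are added to such a design up to $p=n/2$.

### 2.4 Size under the null hypothesis

**Theorem 1.** *Under $H_0$ and (A1)–(A3), for every $\eta>0$ there is a constant $C$, not depending on $K$ or $\alpha$, such that*
$$|\alpha_n-\alpha|\le C\min(K,n)^\eta\,\frac p{n^2}.$$
*In particular, $\alpha_n=\alpha+O(p/n^2)$ for fixed $K$. The $p$-value based on all $n!$ permutations is within $O(p/n^2)$ of an exactly uniform variable in every $L^r$.*

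**Theorem 2.** *Under $H_0$ and (A1)–(A3), for fixed $K$ and $\alpha$ there are $c,C>0$ such that, for large $n$,*
$$c\,\frac pn\le\tilde\alpha_n-\alpha\le C\,\frac pn .$$

**Remark 1.** When $p$ is proportional to $n$, the unstandardized test is not even asymptotically valid. The standardized test with fixed $K$ has size error $O(1/n)$.

**Theorem 3.** *Under $H_0$ and (A1)–(A4), for fixed $K$ and $\alpha$,*
$$\alpha_n=\alpha-\frac{p-1}{n^2}\int\{3\gamma_3^2b_3(x)+2\gamma_4b_4(x)\}\,\psi'(F(x))\,dF(x)+O(n^{-3}),$$
*where the functions*
$$b_3(x)=-\frac19\frac{d^3}{dx^3}E\big[m_3(\sqrt nG)^2I(|G|^2\le x)\big],$$
$$b_4(x)=\frac16\frac{d^2}{dx^2}E\big[\{m_4(\sqrt nG)-3|G|^4\}I(|G|^2\le x)\big]$$
*depend only on $B$ and are bounded uniformly in large $n$.*

**Remark 2.** If $\gamma_3=\gamma_4=0$, the size error is $O(n^{-3})$. In general the order $n^{-2}$ cannot be improved, as the next result shows.

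**Proposition 1.** *Consider the CvM test in simple regression with an equally spaced covariate. If (A1) holds and $\gamma_4\neq0$, then $\limsup n^2|\alpha_n-\alpha|>0$ for some $K$ and $\alpha$.*

**Remark 3.** The theorems apply directly to the partial model check of BPS for a single covariate. In simple regression without ties they also apply to the full model check. The fitted and refitted slopes are almost surely nonzero, and reversing the ordering leaves $T$ unchanged because the residuals sum to zero.

### 2.5 Ordering by the fitted values

With several covariates, BPS order by the refitted values in each permutation. They mention that the original fitted values could be kept instead. The two choices behave very differently.

**Proposition 2.** *Suppose that the errors are normal, (A2) and (A4) hold, and the rows of $\mathbf x$ are distinct.*

*(a) If the ordering by the original fitted values is kept, then $\sup_\theta|\alpha_n-\alpha|=O(n^{-3})$ for every $K$ and $\alpha$.*

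*(b) If the residuals are reordered in each permutation, there are such designs with $p=3$ for which $\limsup_n\sup_\theta|\alpha_n-\alpha|>0$ for some $K$ and $\alpha$.*

**Remark 4.** The example in (b) has a coefficient of order $n^{-1/2}$, so it does not contradict the limit theorem of BPS for fixed $\theta$.

**Remark 5.** A full model check with error $O(n^{-2})$ exists for all errors satisfying (A1): round $\hat\theta$ to a fixed grid before computing the ordering. Assume (A4), that the eigenvalues of $\mathbf x^T\mathbf x/n$ are bounded below, that $\theta$ is not on a rounding boundary, and that the rounded index has no ties. The ordering is then nonrandom except with probability $O(n^{-N})$ for every $N$, so Theorem 3 applies. This conclusion is not uniform in $\theta$.

## 3 Discussion

Standardization has no effect on the limit when $p$ is fixed, but it determines the accuracy of the test. It removes the whole size error of order $p/n$. Skewness and kurtosis then matter only through the small difference between their values in the residuals and in the errors. This agrees with the simulations of BPS, although our results are asymptotic and give no numerical guarantee at a particular $n$. Proposition 2 also gives a reason to keep the original ordering.

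We have not treated the Kolmogorov–Smirnov statistic, discrete or heavy-tailed errors, or ordering by unrounded fitted values with several covariates and non-normal errors. The size errors in those cases are not determined here.

## Supplementary material: proofs

Take $\sigma=1$ and $n$ large, and put $\omega=n^{1/100}$. A quantity is *negligible* if it is $O(n^{-N})$ for every $N$. We write $Z=O_L(a)$ if, after removing an event of negligible probability, $\|Z\|_r\le C_ra$ for every $r$. Constants depend only on the error law and the constants in the assumptions, and also on $K$ when $K$ is fixed.

We use the Marcinkiewicz–Zygmund inequality $\|\sum V_i\|_r^2\le C_r\sum\|V_i\|_r^2$, valid for independent centred Euclidean vectors and $r\ge2$.

### S1 Properties of the residuals

Call $v\in\mathbb R^n$ *regular* if $m_1(v)=0$, $m_2(v)=1$, $|v|_\infty\le\omega$, and the following holds. For all real $b$ and all $1/n\le|u|\le n^3$, at least $n/4$ indices $j$ satisfy
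$$|\sin(uv_j-b)|\ge c_0\min(|u|,1).$$
Let $e^\circ$ and $\epsilon^\circ$ denote $e$ and $\epsilon$ after centring and scaling to $m_2=1$.

**Lemma 1.** *For some $c_0>0$, both $e^\circ$ and $\epsilon^\circ$ are regular outside an event of negligible probability. Moreover, $T$, $m_k(e^\circ)$ and $m_k(\epsilon^\circ)$ are $O_L(1)$, and*
$$m_k(e^\circ)-m_k(\epsilon^\circ)=O_L(p/n).$$

*Proof.* Each vector is a multiple of $N\epsilon$, where $N$ is a projection of rank $m\ge n/2$. The coordinates of $N\epsilon$ and the norm $|B^{1/2}\epsilon|$ have bounded moments. Also $\||N\epsilon|^2-m\|_r\le C_r\sqrt n$ (Whittle, 1960). Hence $1/4\le m_2(N\epsilon)\le4$ and $|N\epsilon|_\infty\le\omega/2$ outside a negligible event, and the $O_L(1)$ claims follow.

The principal minors of $N$ of order $m$ sum to one, so $\det N_{RR}\ge2^{-n}$ for some set $R$ of size $m$. Conditioning on $\epsilon_{R^c}$ shows that $y=(N\epsilon)_R$ has density at most $C^n$. On the set $\sum|y_j|\le2n$, this is at most $C_1^n$ times the density of $m$ independent standard Laplace variables.

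For one such variable $\xi$ and $0<c<1$,
$$\Pr\{|\sin(u\xi-b)|\le c\min(|u|,1)\}\le Cc,$$
because the event consists of intervals of length at most $\pi c\min(1,1/|u|)$ with period $\pi/|u|$. Thus the probability that $\sum|y_j|\le 2n$ and more than $m/2$ coordinates of $y$ satisfy this inequality is at most $C_1^n2^m(Cc)^{m/2}$. This is below $e^{-n}$ for small $c$. A union bound over a grid of mesh $n^{-3}$ in $1/(2n)\le|u|\le2n^3$, $0\le b\le\pi$ proves regularity with $c_0=c/4$.

Finally, write $e=\tilde\epsilon-\delta$, with $\tilde\epsilon=\epsilon-\bar\epsilon\mathbf 1$ and $\delta=P_0\epsilon$. Since $\|\delta_i\|_r^2\le C_rP_{ii}$,
$$m_k(e)-m_k(\tilde\epsilon)=-\frac kn\sum_i\tilde\epsilon_i^{\,k-1}\delta_i+O_L(p/n).$$
The sum is a combination, with $O_L(1)$ coefficients, of the terms $\sum_i\epsilon_i^j\delta_i=(P_0\chi_j)^TP_0\epsilon$, where $\chi_j=(\epsilon_i^j-E\epsilon_i^j)_i$. Each is $O_L(p)$ by the Cauchy–Schwarz inequality. Dividing by $m_2^{k/2}$ completes the proof. ∎

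### S2 Cumulants of a permuted sum

Let $\Psi(y)=E_\Pi\exp(y^T\Pi v)$, and let $\kappa_k(y,v)$ be the $k$th cumulant of $y^T\Pi v$. For a partition $\nu$ of $k$, put $m_\nu=\prod_im_{\nu_i}$.

**Lemma 2.** *Let $y,v\in\mathbb R^n$ and $\rho=6|y|_\infty|v|_\infty$.*

*(a) We have $|\kappa_k|/k!\le n\rho^k$, and $\Psi(\zeta y)=\exp(\sum_k\zeta^k\kappa_k/k!)$ for $|\zeta|\rho<1$.*

*(b) We have $\kappa_k=n\sum_{\nu,\nu'}c_{\nu\nu'}m_\nu(y)m_{\nu'}(v)$, summed over partitions of $k$, with coefficients bounded in $n$.*

*(c) If $m_1(v)=0$, then $\Psi(y)\le\exp(|v|_\infty^2|y|^2)$.*

*Proof.* Note that $n!\,\Psi(\zeta y)$ is the permanent of $(e^{\zeta y_iv_j})$. Barvinok (2016, Theorem 1.3 of the arXiv version) proved that a complex matrix with all entries within $0.195$ of one has nonzero permanent. Since $e^{1/6}-1<0.195$, the function $\log\Psi(\zeta y)$ is analytic on $|\zeta|\le1/\rho$. It vanishes at zero and has real part at most $n/6$. Carathéodory's coefficient inequality gives (a).

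The cumulant is a symmetric homogeneous polynomial of degree $k$ in each of $y$ and $v$, so the representation in (b) exists. The $m_\nu$ are linearly independent functions of a probability measure on $[-1,1]$, because the moment space has interior points. Choose measures $\mu_a$ for which the square matrix $(m_\nu(\mu_a))$ is invertible. Choose $y^a\in[-1,1]^n$ whose empirical laws converge to $\mu_a$, and put $V=(m_\nu(y^a))$. The matrix $V(c_{\nu\nu'})V^T$ has entries $\kappa_k(y^a,y^b)/n$, which are bounded by (a). Since $V^{-1}$ is bounded, (b) follows.

The permanent of a matrix is at most $n!\,n^{-n/2}$ times the product of the Euclidean norms of its rows (Carlen et al., 2006). Hence $\Psi(y)\le\prod_i(n^{-1}\sum_je^{2y_iv_j})^{1/2}$, and Hoeffding's lemma gives (c). ∎

When $m_1(y)=m_1(v)=0$ and $m_2(v)=1$, direct calculation gives $\kappa_1=0$ and, with $\varrho=n/(n-1)$,
$$\kappa_2=\varrho|y|^2,\qquad\kappa_3=n\,m_3(y)m_3(v),\qquad\kappa_4=n\big[\{m_4(y)-3m_2(y)^2\}\{m_4(v)-3\}-6m_2(y)^2\big].\tag{3}$$
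The formula for $\kappa_2$ is exact. The other two hold up to $O(1/n)$ in the coefficients $c_{\nu\nu'}$.

### S3 Expansion of the permutation distribution

Fix a regular $v$ and $0\le t\le\omega$. Put
$$\Gamma=B+\frac t{n-p}P_0,\qquad Q=(\Pi v)^T\Gamma\,\Pi v,\qquad G_t\sim N(0,\Gamma).$$
Since $(\Pi v)^TM\Pi v=n-(\Pi v)^TP_0\Pi v$,
$$\{Q<nt/(n-p)\}\subseteq\{T(\Pi v)<t\}\subseteq\{T(\Pi v)\le t\}=\{Q\le nt/(n-p)\}.\tag{4}$$
We have $\Gamma\mathbf 1=0$, and (A2)–(A3) give
$$\Gamma_{ii}\le3\omega/n,\qquad c_k\le\lambda_k(\Gamma)\le C,\qquad\|m_k(\sqrt nG_t)\|_r\le C_{k,r}(1+t)^{k/2}.$$
All bounds below are uniform in $v$ and $t$.

**Lemma 3.** *If $R$ is a polynomial of bounded degree, then for every $N$,*
$$|E[R(G_t)e^{is|G_t|^2}]|\le C_N\|R(G_t)\|_2(1+|s|)^{-N}.$$
*Consequently, each derivative of $x\mapsto E[R(G_t)I(|G_t|^2\le x)]$ is $O(\|R(G_t)\|_2)$.*

*Proof.* Express $G_t$ through independent standard normal coordinates $g_j$ in an eigenbasis of $\Gamma$. Expand $R$ in monomials of $g_1,\dots,g_{2N}$. By equivalence of norms in finite dimension, the coefficients have $L^2$ norm $O(\|R(G_t)\|_2)$. Now use $|Eg_j^ae^{is\lambda_jg_j^2}|\le C_a|1-2is\lambda_j|^{-1/2}$ for $j\le2N$, followed by Fourier inversion. ∎

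**Lemma 4.** *The characteristic function $E_\Pi e^{isQ}$ is negligible, uniformly for $\omega\le|s|\le n^3$.*

*Proof.* *Choice of pairs.* Take two families $L,L'$ of $\ell=\lfloor n/32\rfloor$ pairs of positions $(i_l,j_l)$, all disjoint. Let $f_l$ be the difference of the two corresponding unit vectors, and put $\Lambda=(f_l^T\Gamma f_m)_{l\in L,m\in L'}$. Its entries are at most $12\omega/n$ in absolute value. We claim that the pairs can be chosen so that each fixed singular value of $\Lambda$ is bounded away from zero.

Choose them at random, and set $\Sigma=\sum_{l\in L}\Gamma^{1/2}f_lf_l^T\Gamma^{1/2}$. Define $\Sigma'$ likewise from $L'$. Both have mean $2\ell\Gamma/(n-1)$. Each summand has Hilbert–Schmidt norm at most $12\omega/n$. The joint law of two pairs is within $O(1/n)$ of independence in total variation. The Hilbert–Schmidt variances of $\Sigma$ and $\Sigma'$ are therefore $O(\omega^2/n)$.

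Fix a choice for which both matrices are within $o(1)$ of their mean. The nonzero squared singular values of $\Lambda$ are the nonzero eigenvalues of $\Sigma'^{1/2}\Sigma\Sigma'^{1/2}$. This matrix equals $(\Gamma/16)^2+o(1)$ in operator norm, which proves the claim.

*A product bound.* Let $d_l=f_l^T\Pi v$. Given the values at all the other chosen positions, the value at $i_l$ is drawn uniformly from a set that omits at most $n/8$ coordinates of $v$. By regularity, the conditional mean of $|\cos(ud_l)|$ is at most $1-c\min(u^2,1)$ for $1/n\le|u|\le n^3$. Successive conditioning gives
$$E\prod_l|\cos(u_ld_l)|\le C\exp\Big\{-c\sum_l\min(u_l^2,1)\Big\},\qquad|u_l|\le n^3.\tag{5}$$
Here the product is over either family, and (5) also holds conditionally on the other family. The constant $C$ absorbs the terms with $|u_l|<1/n$.

*Symmetrization.* Swapping each pair independently with probability $1/2$ preserves the law of $\Pi$. The permuted vector becomes $\bar v+\frac12\sum\xi_ld_lf_l$, with independent signs $\xi_l$ and with $\bar v$ free of these signs. The Cauchy–Schwarz inequality, with an independent copy $\xi'$ of the signs in $L$, yields
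$$|E_\Pi e^{isQ}|^2\le E\prod_{m\in L'}|\cos(sy_md_m)|,\qquad y_m=\tfrac12\sum_{l\in L}\Lambda_{lm}d_l(\xi_l-\xi_l').$$
By Hoeffding's inequality, $|y|_\infty\le n^{-1/4}$ outside a negligible event. By (5), the right side is therefore at most $CEe^{-a^2|y|^2/2}$ plus a negligible term, where $a=c\omega$.

Let $g$ be an independent standard normal vector. Then $|\Lambda g|_\infty\le n^{-1/4}$ outside a negligible event. Applying (5) again gives, up to a negligible term,
$$Ee^{-a^2|y|^2/2}=E\prod_{l\in L}\cos^2\{a(\Lambda g)_ld_l/2\}\le CEe^{-c\omega^2|\Lambda g|^2}=C\det(I+2c\omega^2\Lambda^T\Lambda)^{-1/2}.$$
This is $O(\omega^{-k})$ for every $k$. ∎

Define $\mathcal E_j$ by the formal identity
$$\exp\Big\{\sum_{k\ge3}w^{k-2}\zeta^k\kappa_k(G_t,v)/k!\Big\}=\sum_{j\ge0}w^j\mathcal E_j.$$
Thus $\mathcal E_0=1$ and $\mathcal E_2=\zeta^4\kappa_4/24+\zeta^6\kappa_3^2/72$. For odd $j$, $\mathcal E_j$ is odd in $G_t$. By Lemma 2(b), $n^j\mathcal E_{2j}$ is a polynomial in $\zeta^2$, the $m_k(\sqrt nG_t)$ and the $m_k(v)$, with bounded coefficients. Its degree in each of $G_t$ and $v$ is at most $6j$.

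Let $\mathcal P_j(t,x;v)$ be $E[n^j\mathcal E_{2j}I(\varrho|G_t|^2\le x)]$, with each factor $\zeta^2$ replaced by the operator $-2\partial_x$ outside the expectation. It is a polynomial in the $m_k(v)$. By Lemma 3, its coefficients and each of their $x$-derivatives are $O((1+t)^C)$. The term $\mathcal P_0$ does not depend on $v$.

**Lemma 5.** *Uniformly in $x$,*
$$\Pr\nolimits_\Pi(Q\le x)=\sum_{j=0}^5n^{-j}\mathcal P_j(t,x;v)+O(n^{-3}).$$
*The same holds for $\Pr_\Pi(Q<x)$.*

*Proof.* For complex $\tau$ and $\zeta^2=-2\tau$, Gaussian integration gives $E_\Pi e^{-\tau Q}=E\Psi(\zeta G_t)$. Let $\mathcal G=\{|G_t|_\infty\le n^{-1/2}\omega^4\}$, so that $\Pr(\mathcal G^c)\le e^{-\omega^6}$. Since $\mathcal G$ is symmetric,
$$\mathcal R(\tau)=E_\Pi e^{-\tau Q}-E[\Psi(\zeta G_t)I_{\mathcal G}]$$
is an entire function of $\tau$. For real $\tau\ge0$ we have $|\Psi(\zeta G_t)|\le1$, and hence $|\mathcal R(\tau)|\le e^{-\omega^6}$. We first transfer this bound to the imaginary axis.

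On $\mathcal G$, for $|\tau|\le8\omega$, we have $6|\zeta||G_t|_\infty|v|_\infty\le n^{-0.44}$. Lemma 2(a) gives
$$\Psi(\zeta G_t)=\exp\Big\{-\tau\varrho|G_t|^2+\sum_{k\ge3}\frac{\zeta^k\kappa_k}{k!}\Big\},\qquad\Big|\frac{\zeta^k\kappa_k}{k!}\Big|\le n^{-0.3(k-2)}.\tag{6}$$

Consider the sector $|\tau|\le8\omega$, $0\le\arg\tau\le\beta$, where $\beta=\pi/2+\omega^{-5}$. In it, $\operatorname{Re}\tau\ge-8\omega^{-4}$. By Lemma 2(c) and (6), both terms of $\mathcal R$ are bounded there by a multiple of $E\exp(16\omega^{-2}|G_t|^2)$. Since $\operatorname{tr}\Gamma\le3\omega$, it follows that $|\mathcal R|\le C$ in the sector, for some $C\ge1$.

With $\varphi=\beta-\arg\tau$, the function
$$h(\tau)=\varphi/\beta-|\tau|\sin\varphi/(4\omega)$$
is harmonic and bounded in the sector. It is at most one on the real side and nonpositive on the other two sides. The maximum principle, with the vertex as an exceptional point, gives $\log|\mathcal R/C|+\omega^6h\le0$. For $0<s\le\omega$ we have $h(is)\ge\omega^{-5}/4$, so $|\mathcal R(is)|\le Ce^{-\omega/4}$. Negative $s$ follow by conjugation.

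Now take $\tau=-is$ in (6), and expand the exponential through $\mathcal E_{10}$. The odd terms integrate to zero, and $I_{\mathcal G}$ can then be removed at negligible cost. For $|s|\le\omega$ this gives
$$E_\Pi e^{isQ}=\sum_{j=0}^5E[\mathcal E_{2j}e^{is\varrho|G_t|^2}]+O(n^{-3.3}),\qquad\zeta^2=2is.$$
The sum is the Fourier–Stieltjes transform of the claimed approximation. For $\omega\le|s|\le n^3$, both transforms are negligible by Lemmas 3 and 4. Their difference is also $O(n|s|)$, which we use for $|s|\le n^{-4}$.

The approximation has bounded variation, since Lemma 3 also applies to derivatives in $s$. Its derivative is uniformly bounded, since the $j$th term contributes $O(n^{-j}\omega^{9j})$. Esseen's smoothing inequality (Petrov, 1975, Chapter V) with cutoff $n^3$ proves the first assertion. The second follows by taking left limits. ∎

### S4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $H(v;t)=\Pr_\Pi\{T(\Pi v)<t\}$. Given the data, the rejection probability is $\psi(H(e^\circ;T))$.

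Let $V$ be an independent uniform variable. Since $T=T(\epsilon^\circ)$ and the errors are exchangeable,
$$U=H(\epsilon^\circ;T)+V\Pr\nolimits_\Pi\{T(\Pi\epsilon^\circ)=T\}$$
is exactly uniform. With $D=H(e^\circ;T)-U$, we have
$$\alpha_n-\alpha=E\{\psi(U+D)-\psi(U)\}.\tag{7}$$
By (4) and Lemmas 1 and 5, with $x=nT/(n-p)$,
$$D=\sum_{j=1}^5n^{-j}\{\mathcal P_j(T,x;e^\circ)-\mathcal P_j(T,x;\epsilon^\circ)\}+O_L(n^{-3})=O_L(p/n^2).\tag{8}$$
As $|D|\le1$, this gives $\|D\|_r\le d:=C_rp/n^2$, which is the last assertion of the theorem.

Let $V'$ be independent with distribution function $\psi$, whose density is at most $K$. For every $a>0$,
$$|\alpha_n-\alpha|\le\Pr(|V'-U|\le|D|)\le2a+\min\{(d/a)^r,\;2Kd^r/a^{r-1}\}.$$
Take $a=d\min(K,n^2)^{1/r}$ and $r\ge2/\eta$. ∎

*Proof of Theorem 2.* Repeat the construction for $\tilde T$, using Lemma 5 with $t=0$. Put
$$X=\frac{\tilde T(\epsilon^\circ)}\varrho=O_L(1),\qquad\Delta=\frac{|P_0\epsilon|^2}{|e|^2}=O_L(p/n).$$
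The two permutation distributions are now evaluated at $\varrho X$ and $\varrho X(1+\Delta)$. The analogues of $U$ and $D$ therefore satisfy
$$\tilde U=F(X)+O_L(1/n),\qquad\tilde D=F(X(1+\Delta))-F(X)+O_L(p/n^2).$$
With $\Theta=\psi\circ F$, the analogue of (7) becomes
$$\tilde\alpha_n-\alpha=E\{\Theta(X(1+\Delta))-\Theta(X)\}+O(p/n^2).$$
The function $\Theta$ is nondecreasing and has bounded first and second derivatives. This gives the upper bound.

For the lower bound, the Paley–Zygmund inequality gives $\Pr(\Delta\ge cp/n)\ge c_1>0$. Every subsequence has a further subsequence along which $F$ and its density converge to those of a limit $F_\infty$, by tightness and Lemma 3. Along it, $X$ converges in law to $F_\infty$, because $\tilde U$ is uniform. The limit of $x\Theta'(x)$ is positive $F_\infty$-almost everywhere. Hence, for some $c_2>0$ and all large $n$,
$$\Pr\{X\Theta'(X)\ge c_2,\ X\le1/c_2\}\ge1-c_1/2.$$
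On this event the increment of $\Theta$ is at least $c\min(\Delta,1)$, and it is always nonnegative. Its expectation is therefore at least $cp/n$. ∎

### S5 Proof of Theorem 3

*Reduction to two moments.* Write $G_t=G+\{t/(n-p)\}^{1/2}P_0g$, with $g$ standard normal and independent of $G$. The two summands are orthogonal. By (A4), the second changes the coordinates of $\sqrt nG_t$ by $O(\sqrt{t/n}\,|P_0g|)$. Terms linear in this change have mean zero, by the symmetry $g\mapsto-g$.

Conditioning on $g$ and applying Lemma 3 therefore lets us replace $G_t$ by $G$, $\varrho$ by one, and $nt/(n-p)$ by $t$. Each coefficient changes by $O((1+t)^C/n)$. In view of (3) and (8), $U=F(T)+O_L(1/n)$ and
$$D=n^{-1}\{b_3(T)\Delta_3+b_4(T)\Delta_4\}+O_L(n^{-3}),$$
where $\Delta_3=m_3(e^\circ)^2-m_3(\epsilon^\circ)^2$ and $\Delta_4=m_4(e^\circ)-m_4(\epsilon^\circ)$.

By (7), it remains to prove that, for $f$ with bounded derivatives,
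$$nE[f(T)\Delta_3]=-3(p-1)\gamma_3^2\!\int\! f\,dF+O(1/n),\qquad nE[f(T)\Delta_4]=-2(p-1)\gamma_4\!\int\! f\,dF+O(1/n).\tag{9}$$
We then take $f=\psi'(F)b_3$ and $f=\psi'(F)b_4$.

*Stochastic expansion.* Write $(P_0)_{ij}=\phi_i^T\phi_j/n$, where the $\phi_i\in\mathbb R^{p-1}$ are bounded, $\sum\phi_i=0$ and $\sum\phi_i\phi_i^T=nI$. Put $\mu_j=E\epsilon_1^j$. Let $S$ collect the sums
$$n^{-1/2}\sum_i\phi_i^{\otimes l}(\epsilon_i^j-\mu_j),\qquad0\le l\le3,\quad1\le j\le4.$$
Write $Z_j$ for those with $l=1$, and $Z_0$ for the one with $l=0$, $j=2$.

The moments of $e$ and $\tilde\epsilon$ up to order four are polynomials in $S/\sqrt n$ with bounded coefficients. Taylor expansion gives, for $k=3,4$,
$$n\{m_k(e^\circ)-m_k(\epsilon^\circ)\}=\Xi_k+n^{-1/2}\Xi_k'+O_L(1/n),$$
where $\Xi_k'$ is a cubic form in $S$ with bounded coefficients and
$$\Xi_k=-kZ_{k-1}^TZ_1+\Big\{\binom k2\mu_{k-2}+\frac k2\mu_k\Big\}|Z_1|^2.$$
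Since $EZ_{k-1}^TZ_1=(p-1)\mu_k$,
$$E\Xi_3=-\tfrac32(p-1)\gamma_3,\qquad E\Xi_4=-2(p-1)\gamma_4.$$

With $\xi=B^{1/2}\epsilon$ we also have $T=|\xi|^2(1-n^{-1/2}Z_0)+O_L(1/n)$. Hence each $nf(T)\Delta_k$ has the form
$$\Phi_0(\xi,S)+n^{-1/2}\Phi_1(\xi,S)+O_L(1/n).$$
Here $\Phi_0$ is even and $\Phi_1$ is odd. The function $\Phi_0$ equals $2\gamma_3f(|\xi|^2)\Xi_3$ for $k=3$ and $f(|\xi|^2)\Xi_4$ for $k=4$. The derivatives of both functions grow polynomially, with bounds free of the dimension.

*Gaussian replacement.* The vector $(\xi,S)$ is a sum of independent centred vectors $V_i$ with $\|V_i\|_r\le C_rn^{-1/2}$ on average: by (A3), $\sum_i\|V_i\|_r^k\le Cn^{1-k/2}$ for $k=2,3,4$. Replace the $V_i$ one at a time by Gaussian vectors with the same covariances. For any function as above, this changes the expectation by $O(n^{-1/2})$. In particular, an odd function has expectation $O(n^{-1/2})$, both at the original sum and at every intermediate sum.

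For the even function $\Phi_0$, expand one order further. The third-order terms involve the third derivative of $\Phi_0$, which is odd. Their total is therefore $O(1/n)$, as is the fourth-order remainder.

Thus, up to $O(1/n)$, we need only the Gaussian expectation of $\Phi_0$. Since $BP_0=0$, the vector $\xi$ is uncorrelated with every $Z_j$, $j\ge1$. Their Gaussian versions are independent, and $|\xi|^2$ then has distribution $F$. This proves (9). ∎

### S6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The Fourier–Stieltjes transform of $b=3\gamma_3^2b_3+2\gamma_4b_4$ satisfies, uniformly in $n$,
$$\int e^{isx}db(x)=-\gamma_4s^2J_n+O(|s|^3),\qquad J_n=n\sum_iB_{ii}^2-(\operatorname{tr}B)^2-2\operatorname{tr}B^2.$$
At relative position $u$, the diagonal entry $nB_{ii}$ converges uniformly to
$$\int_0^1\{I(u\le t)-t+6(u-\tfrac12)t(1-t)\}^2dt=\tfrac2{15}-\tfrac65u(1-u)+4u^2(1-u)^2.$$
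For uniform $u$ this function has variance $1/2625$. The test function $\cos2\pi u$ gives $\liminf\lambda_1(B)\ge1/(4\pi^2)$. Hence
$$\limsup J_n\le\frac1{2625}-\frac1{8\pi^4}<0.$$

By Lemma 3 and equicontinuity of the transforms, along a subsequence $b$ and $F$ converge uniformly to limits $b_\infty\not\equiv0$ and $F_\infty$. The function $b_\infty$ is continuous and vanishes on $(-\infty,0]$. Since $\lambda_k(B)\asymp k^{-2}$, the law $F_\infty$ is that of a weighted sum of $\chi_1^2$ variables, so it is strictly increasing on $(0,\infty)$.

As $K$ and $\alpha$ vary, the densities $\psi'$ span all polynomials. Therefore $\int b_\infty\psi'(F_\infty)\,dF_\infty\ne0$ for at least one of them. Apply Theorem 3. ∎

*Proof of Proposition 2.* (a) The fitted values are independent of $e$ and almost surely distinct. Condition on them and apply Theorem 3, whose constants are uniform over orderings.

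(b) Let $n=3m$. For $g\in\{-1,0,1\}$ and $s=(l-\frac12)/m$, $l=1,\dots,m$, take the covariates
$$x_1=g,\qquad x_2=(g+2)(s-\tfrac12)+3g^2-2.$$
The columns $\mathbf 1,x_1,x_2$ are orthogonal, and (A4) holds. Take $\beta_1=1$ and $\beta_2=h/|x_2|$. Then $Z=|x_2|\hat\beta_2\sim N(h,1)$ is independent of $e$.

With probability tending to one, the fitted values order the observations first by $g$ and then by $\operatorname{sign}(Z)s$. Let $B_\pm$ correspond to these two orderings. Within group $g$, the cumulative sum of $x_2/m$ converges to
$$L_g(s)\mp(g+2)s(1-s)/2,\qquad L_{-1}=s,\quad L_0=1-2s,\quad L_1=s-1.$$
The cumulative sums of $\mathbf 1$ and $x_1$ are the same in both orderings. Since
$$\sum_g(g+2)\int_0^1L_g(s)s(1-s)\,ds=-\tfrac16,$$
the difference $\operatorname{tr}B_+-\operatorname{tr}B_-$ has a nonzero limit. Along a subsequence, the two laws $F$ therefore converge to distinct limits $F_\pm$, each continuous and strictly increasing on $(0,\infty)$.

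In a permutation, $Z$ is replaced by $Z+\phi^T\Pi e$, where $\phi=x_2/|x_2|$. Any fixed number of leading eigenvectors of $B_\pm$ have entries $O(n^{-1/2})$ and are orthogonal to $\phi$ and $\mathbf 1$. By Lemma 2(a), the projections of $\Pi e$ on these vectors and on $\phi$ are asymptotically independent standard normal, given the data. The eigenvalues beyond the $k$th contribute $O(1/k)$ in mean, and the refitted variance estimate tends to one.

The conditional law of $T^k$ is thus asymptotically $\bar F_Z=\Phi(Z)F_++\Phi(-Z)F_-$, where $\Phi$ is the standard normal distribution function. Along the subsequence,
$$\alpha_n\to E\,r(Z),\qquad r(z)=\int\psi(\bar F_z)\,dF_{\operatorname{sign}z}.$$

Suppose this limit equals $\alpha$ for all $h,K,\alpha$. Completeness of the normal location family gives some $z>0$ at which $r(z)=\alpha$ for all $K$ and $\alpha$. Taking $\psi(u)=u^K$ shows that $\bar F_z(X)$ is uniform when $X\sim F_+$. This forces $\bar F_z=F_+$, and hence $F_-=F_+$, a contradiction. ∎

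### S7 Assumption (A3) with many covariates

Start from a design satisfying (A4), with matrices $M_0,B_0$ and an ordering without ties. Add independent standard normal columns, keeping $p\le n/2$. Then $M$ is a uniformly random projection of rank $n-p$ inside the range of $M_0$.

We have $nB_{ii}=n^{-1}\sum_l(Ma_l)_i^2$, where the vectors $a_l=M_0(I(z_i\le z_l))_i$ have bounded entries. By rotational invariance, $Ma_l=\rho a_l+\tau w$. Here $0\le\rho\le1$, $|\tau|\le\sqrt n$, and $w$ is uniform on the unit sphere of a subspace of dimension $n-O(1)$. Thus $E(nB_{ii})^k\le C_k$.

If $U_k$ contains the first $k$ eigenvectors of $B_0$, then
$$B\succeq\lambda_k(B_0)MU_kU_k^TM,\qquad U_k^TMU_k-(1-p/n)I\to0\ \text{ in probability}.$$
Given $\varepsilon>0$, choose $C_k,c_k,n_k$ so that the $k$th condition in (A3) fails with probability at most $\varepsilon2^{-k}$. At each $n$, (A3) then holds with probability at least $1-\varepsilon$. ∎
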